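\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage[page]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}
\title{A short proof of the convergence of latent variables in preconditioned
stochastic gradient MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse neural networks can be trained by sampling the weights with stochastic
gradient MCMC while the latent variables of the prior are tuned by stochastic
approximation. The noise in the latent update is then both Markovian and biased.
Wang, Deng and Lin bounded the mean square error of the latent variables by a
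multiple of the step size plus a multiple of the bias. In this work, we give a
short, self-contained proof of this bound. We subtract the bias level from the
error, divide by the step size, and add the usual Poisson corrector. Each term of
the resulting sequence is at most a convex combination of the previous term and a
constant, so the sequence is bounded above, and the theorem follows. No summation
by parts, comparison sequence or estimate on differences of step sizes is needed.
The constants are explicit, and the coefficient of the bias is optimal. The same
argument treats iterates that are not known to be bounded.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Stochastic gradient MCMC makes Bayesian learning feasible for deep neural
networks. Its basic form is stochastic gradient Langevin dynamics (SGLD)
\cite{sgld}, and a diagonal preconditioner adapts it to weights of different
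scales \cite{psgld}. To obtain sparse networks, the authors of \cite{sgld-sa} use
a spike-and-slab prior whose latent variables $\theta$ are learned by stochastic
approximation (SA). Wang, Deng and Lin \cite{wdl} combine these ideas in the
algorithm PSGLD-SA. Their main result (Theorem 1, restated as Theorem 2 in their
appendix) is
\begin{equation}\label{eq:goal}
\E\norm{\theta_k-\theta_*}^2
=\mathcal O\Big(\lambda\omega_k+\sup_{i\ge k_0}\E\norm{\Delta_i}\Big),
\end{equation}
where $\omega_k$ is the SA step size and $\Delta_i$ is the error caused by
mini-batches.

The usual tool for Markovian noise is the Poisson equation. It gives a one-step
inequality for $a_k=\E\norm{\theta_k-\theta_*}^2$ that contains a term
$2\omega_{k+1}(z_k-z_{k+1})$, with $z_k$ bounded. This term is of first order in
the step size, so its cancellation over time has to be exploited. The classical
method \cite[Theorem 24, p.~246]{bmp} unrolls the recursion, and is followed in
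\cite{sgld-sa,wdl,hessian,liwai}. In \cite{wdl} it requires a comparison sequence,
an array of products $\Lambda_j^k$, the monotonicity of this array, and a
summation by parts. There is also a simple inductive analysis based on mixing
times \cite{mitra}, but no mixing rate is assumed in the present setting.

On the other hand, one can absorb the difference into a perturbed Lyapunov
function \cite{ky}, which here is $a_k+2\omega_kz_k$. This is done for linear SA
in \cite{hkm} and for nonlinear SA in \cite{lxz}. It is the simplest earlier
approach that we know, and the closest to ours. However, two tasks remain after
the one-step inequality. One derives a second recursion for the perturbed
function, estimating the errors that the perturbation creates, and one then solves
that recursion. In \cite[Lemma 4 and Corollary 1]{lxz}, whose main aim is almost
sure rates, the function is also shifted to make it nonnegative, the errors
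involve $\omega_k^2+|\omega_{k+1}-\omega_k|$, and the recursion is solved for
power-law steps, with a fixed kernel and no bias.

Our contribution is to replace both tasks by one line. If $b$ bounds the
contribution of the bias, the one-step inequality implies that
\[
W_k=\frac{a_k-b/\delta}{\omega_k}+2z_k
\qquad\text{satisfies}\qquad
W_{k+1}\le(1-t_k)W_k+t_k\overline W,
\]
where $\delta$ is the stability constant of the mean field, $\overline W$ is a
constant, and $t_k\in(0,1]$. Hence $W_k$ is bounded above, which gives
\eqref{eq:goal}. This works because the expression in the step-size assumption of
\cite{wdl} is exactly $t_k/\omega_{k+1}$. The sign of $W_k$ plays no role. The
one-step inequality and the corrector $z_k$ are classical, and division by the
step size is familiar from regret bounds for online gradient descent \cite{hak}.
We claim only the reduction to a convex combination. The proof uses no result from
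these references.

The rest of the paper has the following plan. Section \ref{sec:alg} recalls the
iteration. Section \ref{sec:results} states the assumptions and the results.
Section \ref{sec:examples} gives two examples that delimit the statement, and
Section \ref{sec:conclusion} concludes. The complete proof of \eqref{eq:goal} is
in Appendix \ref{app:main}, and the extension to unbounded iterates is in Appendix
\ref{app:unbounded}.

\section{Stochastic approximation in preconditioned SGLD}\label{sec:alg}

Let $\theta_k\in\Theta\subset\mathbb R^d$ collect the latent variables, and let
$\beta_k$ be the state of the sampler. This state lies in an arbitrary measurable
space, so it may contain the preconditioner as well as the network weights. Both
sequences are adapted to a filtration $(\mathcal F_k)$, and all functions and
kernels below are jointly measurable. Given $\mathcal F_k$, the algorithm draws
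$\beta_{k+1}$ from a Markov kernel $\Pi_{\theta_k}(\beta_k,\cdot)$ and sets
\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k+\omega_{k+1}\tilde H_k,\qquad
\tilde H_k=H(\theta_k,\beta_{k+1})+\Delta_k .
\end{equation}
The steps $\omega_k>0$ are deterministic. The error $\Delta_k$, written
$\Delta(n,\theta_k,\beta_{k+1})$ in \cite{wdl}, satisfies
$\sup_k\E\norm{\Delta_k}^2<\infty$ and need not be centered.

In PSGLD-SA, $\Pi_\theta$ is a preconditioned Langevin step and
$H(\theta,\beta)=g_\theta(\beta)-\theta$, where $g_\theta$ is an EM-type update.
The mean field $h(\theta)$ is the stationary average of $H(\theta,\cdot)$, and the
target $\theta_*$ is its root. We write $E_k=\theta_k-\theta_*$ and
$\Pi_\theta f(\beta)=\int f(\beta')\,\Pi_\theta(\beta,d\beta')$.

\section{Convergence results}\label{sec:results}

We first list the hypotheses.

\begin{assumption}\label{as:step}
There is $\delta>0$ such that
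$\ip{\theta-\theta_*}{h(\theta)}\le-\delta\norm{\theta-\theta_*}^2$ on $\Theta$.
The steps satisfy $\omega_k\to0$ and
\begin{equation}\label{eq:step}
\liminf_{k\to\infty}\Big(2\delta\frac{\omega_k}{\omega_{k+1}}
+\frac{\omega_{k+1}-\omega_k}{\omega_{k+1}^2}\Big)>0 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:poisson}
For each $\theta\in\Theta$, the Poisson equation
\begin{equation}\label{eq:poisson}
\mu_\theta(\beta)-\Pi_\theta\mu_\theta(\beta)=H(\theta,\beta)-h(\theta)
\end{equation}
has a solution $\mu_\theta$. For some $C>0$ and all $k\ge1$, the vectors
$u_k=\Pi_{\theta_k}\mu_{\theta_k}(\beta_k)$ and
$v_k=\Pi_{\theta_{k-1}}\mu_{\theta_{k-1}}(\beta_k)$ satisfy
\begin{equation}\label{eq:regular}
\E\norm{u_k}\le C,\qquad
\E\norm{u_k-v_k}\le C\,\E\norm{\theta_k-\theta_{k-1}} .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:bounded}
There are constants $R$ and $C_1$ such that, almost surely, $\norm{E_k}\le R$ and
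$\norm{\tilde H_k}^2\le C_1(1+\norm{E_k}^2)$ for all $k$. We put
$M=\sqrt{C_1(1+R^2)}$, so that $\norm{\tilde H_k}\le M$.
\end{assumption}

These are the hypotheses used in \cite{wdl}. Condition \eqref{eq:step} and
$\omega_k\to0$ come from Assumption 1 of that paper. We do not need its
requirement $\sum\omega_k^2<\infty$, which is known to be dispensable in related
settings \cite{lm}, and the steps need not be monotone. The bounds
\eqref{eq:regular} are those of its Assumption 2, evaluated at the iterates, where
its proof applies them. (By the second bound and Assumption \ref{as:bounded}, it
is immaterial whether the first is imposed on $u_k$ or on $v_k$.) They hold, in
particular, if $\Pi_\theta\mu_\theta(\beta)$ is bounded and Lipschitz in $\theta$,
uniformly in $\beta$. Finally, the theorem in \cite{wdl} takes the assumptions and
a priori estimates of \cite{sgld-sa} as further hypotheses. The stability
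inequality and Assumption \ref{as:bounded} record these in the form in which its
proof invokes them.

Define $t_k$ by
\begin{equation}\label{eq:t}
1-t_k=(1-2\delta\omega_{k+1})\frac{\omega_k}{\omega_{k+1}} .
\end{equation}
The bracket in \eqref{eq:step} equals $t_k/\omega_{k+1}$, and $t_k\le1$ as soon as
$2\delta\omega_{k+1}\le1$. We can therefore fix $c>0$ such that every sufficiently
large $k_0\ge1$ satisfies
\begin{equation}\label{eq:k0}
c\,\omega_{k+1}\le t_k\le1\qquad\text{for all }k\ge k_0 .
\end{equation}
The following is \eqref{eq:goal} with explicit constants. It is proved in Appendix
\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:step}--\ref{as:bounded} hold, and let $k_0$ satisfy
\eqref{eq:k0}. Then for all $k\ge k_0$,
\begin{equation}\label{eq:main}
\E\norm{\theta_k-\theta_*}^2\le\lambda\omega_k
+\frac R\delta\,\sup_{i\ge k_0}\E\norm{\Delta_i},
\end{equation}
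where $\lambda=R^2/\omega_{k_0}+\big(M^2+2(1+R)CM\big)/c+4RC$.
\end{theorem}

The appendix of \cite{wdl} also says that $\theta_k$ converges to $\theta_*$. This
has to be understood up to the bias, since it fails for a constant bias (Section
\ref{sec:bias}). The precise statement is as follows.

\begin{corollary}\label{cor:limit}
Under Assumptions \ref{as:step}--\ref{as:bounded},
\[
\limsup_{k\to\infty}\E\norm{\theta_k-\theta_*}^2
\le\frac R\delta\limsup_{k\to\infty}\E\norm{\Delta_k}.
\]
In particular, $\theta_k\to\theta_*$ in mean square if $\E\norm{\Delta_k}\to0$.
\end{corollary}

\begin{proof}
In \eqref{eq:main}, let $k\to\infty$ and then $k_0\to\infty$.
\end{proof}

Next, we suppose that only mean square estimates are available. In this case the
bound on the iterates can be proved rather than assumed; see Appendix
\ref{app:unbounded}.

\begin{theorem}\label{thm:unbounded}
Let Assumption \ref{as:step} and equation \eqref{eq:poisson} hold, and let
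$\E\norm{E_1}^2<\infty$. Suppose that for some $C>0$ and all $k\ge1$,
\begin{equation}\label{eq:L2}
\max\big\{\E\norm{\tilde H_k}^2,\ \E\norm{u_k}^2\big\}\le C^2(1+\E\norm{E_k}^2),
\qquad
\E\norm{u_k-v_k}^2\le C^2\,\E\norm{\theta_k-\theta_{k-1}}^2 .
\end{equation}
Then $\sup_{k\ge1}\E\norm{E_k}^2<\infty$. Moreover, for each $k_0$ satisfying
\eqref{eq:k0} there is a constant $\lambda$ such that
\begin{equation}\label{eq:unbounded}
\E\norm{\theta_k-\theta_*}^2\le\lambda\omega_k
+\frac1\delta\sup_{i\ge k_0}\E\big[\norm{E_i}\,\norm{\Delta_i}\big]
\qquad\text{for all }k\ge k_0 .
\end{equation}
\end{theorem}

If $\norm{E_i}\le R$, the last term is at most the bias term of \eqref{eq:main},
even when $\tilde H_k$ is unbounded. In general it is at most a constant times
$\sup_{i\ge k_0}(\E\norm{\Delta_i}^2)^{1/2}$. It is thus finite, and it vanishes
when $\sup_{i\ge k_0}\E\norm{\Delta_i}=0$. So \eqref{eq:goal} still holds, but the
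implied constant now depends on the law of the process. Section \ref{sec:bias}
shows that second moments alone cannot control this constant.

\section{Examples}\label{sec:examples}

\subsection{Persistent bias}\label{sec:bias}

Let $d=1$ and $H(\theta,\beta)=h(\theta)=-\delta\theta$, so that $\theta_*=0$ and
we may take $\mu_\theta=0$. Let $\Delta_k=\delta\theta_k$. Then $\tilde H_k=0$ and
$\theta_k=\theta_0$ for all $k$.

First take $\theta_0=R>0$. For any steps as in Assumption \ref{as:step}, all the
hypotheses hold, and $\E|\theta_k|^2=R^2=(R/\delta)\,\E|\Delta_k|$. Thus the
coefficient $R/\delta$ in \eqref{eq:main} is optimal, and $\theta_k$ need not tend
to $\theta_*$.

Next, for $m\ge1$, take $\theta_0=m$ with probability $m^{-2}$ and $\theta_0=0$
otherwise. Then \eqref{eq:L2} holds with $C=1$, and $\E|\theta_k|^2=1$ and
$\E|\Delta_k|^2=\delta^2$ for every $m$. However, $\E|\Delta_k|=\delta/m$, so the
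coefficient of the bias in \eqref{eq:goal} must be at least $m/\delta$.

\subsection{Poisson bounds at fixed parameters}

This example shows why \eqref{eq:regular} is stated at the iterates. Let
$\Theta=[0,1]$, with state space $[0,1]\cup\{\dagger\}$. The kernel $\Pi_\theta$
sends $\beta$ to $\dagger$ if $\beta\in\{\theta,\dagger\}$, and to $\theta$
otherwise. Its invariant law is the point mass at $\dagger$. Let
$H(\theta,\beta)=\mathbf 1\{\beta=\theta\}-\theta$ and $\Delta_k=0$. Then
$h(\theta)=-\theta$, and \eqref{eq:poisson} holds with
\[
\mu_\theta(\beta)=\mathbf 1\{\beta\ne\dagger\},\qquad
\Pi_\theta\mu_\theta(\beta)=\mathbf 1\{\beta\notin\{\theta,\dagger\}\}.
\]
Take $\omega_k=1/(k+1)$, $\beta_0=0$, and $\theta_0$ uniform on $(0,1)$.
Assumptions \ref{as:step} and \ref{as:bounded} hold with $\delta=1$. By induction,
$\beta_{k+1}=\theta_k$ and $1-\theta_k=(1-\theta_0)/(k+1)$. Hence
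$\theta_k\to1\ne\theta_*$.

Nevertheless $|\Pi_\theta\mu_\theta|\le1$, and for deterministic $\theta,\theta'$
we have $\E|\Pi_\theta\mu_\theta(\beta)-\Pi_{\theta'}\mu_{\theta'}(\beta)|=0$,
whether $\beta$ has the invariant law or the law of $\beta_k$ with $k\ge1$. So
\eqref{eq:goal} would be false if the expected Poisson bounds were required only
in this sense.

\section{Conclusion}\label{sec:conclusion}

We proved the mean square bound for the latent variables of PSGLD-SA from one
expansion of the square and one convexity step. The step-size condition enters
only to bound the weight in a convex combination, and the bias is removed by a
constant shift, which gives its optimal coefficient. The form of the Langevin
kernel is never used, so the argument applies to any adaptive sampler satisfying
the same hypotheses. The weak convergence of the network weights, which is
discussed in a separate corollary of \cite{wdl}, has not been considered here.

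\begin{appendices}

\section{Convergence of latent variables}\label{app:main}

\begin{lemma}\label{lem:convex}
Let \eqref{eq:k0} hold, let $N\ge k_0$, and let $b,K,Z\ge0$. Suppose that the
numbers $a_k\ge0$ and $z_k\in[-Z,Z]$, $k_0\le k\le N$, satisfy
\begin{equation}\label{eq:onestep}
a_{k+1}\le a_k+2\omega_{k+1}(b-\delta a_k+z_k-z_{k+1})+K\omega_{k+1}^2
\qquad(k_0\le k<N).
\end{equation}
Then $a_k\le b/\delta+(a_{k_0}/\omega_{k_0}+K/c+4Z)\,\omega_k$ for
$k_0\le k\le N$.
\end{lemma}

\begin{proof}
Put $W_k=(a_k-b/\delta)/\omega_k+2z_k$ and
$\overline W=a_{k_0}/\omega_{k_0}+K/c+2Z$. Subtract $b/\delta$ from both sides of
\eqref{eq:onestep} and divide by $\omega_{k+1}$. By \eqref{eq:t} and then
\eqref{eq:k0},
\[
W_{k+1}\le(1-t_k)(W_k-2z_k)+2z_k+K\omega_{k+1}\le(1-t_k)W_k+t_k\overline W .
\]
Since $W_{k_0}\le\overline W$ and $t_k\le1$, every $W_k$ is at most $\overline W$.
Hence $a_k-b/\delta\le(\overline W+2Z)\omega_k$.
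\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a_k=\E\norm{E_k}^2$ and $z_k=\E\ip{E_k}{u_k}$. By \eqref{eq:sa},
\begin{equation}\label{eq:square}
a_{k+1}=a_k+2\omega_{k+1}\E\ip{E_k}{\tilde H_k}
+\omega_{k+1}^2\E\norm{\tilde H_k}^2 .
\end{equation}
By \eqref{eq:poisson}, the integrable vector $\tilde H_k-\Delta_k+v_{k+1}$ equals
$h(\theta_k)+\mu_{\theta_k}(\beta_{k+1})$, so its conditional mean given
$\mathcal F_k$ is $h(\theta_k)+u_k$. Taking the inner product with $E_k$ and using
Assumption \ref{as:step}, we get
\begin{equation}\label{eq:cross}
\begin{aligned}
\E\ip{E_k}{\tilde H_k}&=\E\ip{E_k}{\Delta_k+h(\theta_k)+u_k-v_{k+1}}\\
&\le\E\big[\norm{E_k}\,\norm{\Delta_k}\big]-\delta a_k+z_k-z_{k+1}+r_k,
\end{aligned}
\end{equation}
where
\[
r_k=z_{k+1}-\E\ip{E_k}{v_{k+1}}
=\E\ip{\theta_{k+1}-\theta_k}{u_{k+1}}+\E\ip{E_k}{u_{k+1}-v_{k+1}} .
\]
Since $\norm{E_k}\le R$ and $\norm{\theta_{k+1}-\theta_k}\le M\omega_{k+1}$, the
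bounds \eqref{eq:regular} give $|z_k|\le RC$ and $r_k\le(1+R)CM\omega_{k+1}$.
Inserting \eqref{eq:cross} into \eqref{eq:square} therefore yields
\eqref{eq:onestep} for every $N$, with
\[
b=R\sup_{i\ge k_0}\E\norm{\Delta_i},\qquad K=M^2+2(1+R)CM,\qquad Z=RC .
\]
As $a_{k_0}\le R^2$, Lemma \ref{lem:convex} gives \eqref{eq:main}.
\end{proof}

\section{Unbounded latent variables}\label{app:unbounded}

As in \cite[Lemma 3]{liwai}, we use one inequality twice, first for boundedness
and then for the rate.

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
We keep the notation of Appendix \ref{app:main}. By \eqref{eq:sa}, \eqref{eq:L2}
and induction, $E_k$, $\tilde H_k$, $u_k$ and $v_{k+1}$ are square integrable for
$k\ge1$. Hence \eqref{eq:square} and \eqref{eq:cross} remain valid. Fix $N\ge k_0$
and put
\[
A=1+\max_{k_0\le k\le N}a_k,\qquad
b=\max_{k_0\le k\le N}\E\big[\norm{E_k}\,\norm{\Delta_k}\big].
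\]
By \eqref{eq:L2} and the Cauchy--Schwarz inequality, $|z_k|\le CA$ for
$k_0\le k\le N$, while $\E\norm{\tilde H_k}^2\le C^2A$ and
$r_k\le2C^2A\omega_{k+1}$ for $k_0\le k<N$. Lemma \ref{lem:convex} applies with
$K=5C^2A$ and $Z=CA$. Writing $L=5C^2/c+4C$, we obtain
\begin{equation}\label{eq:boot}
a_k\le b/\delta+(a_{k_0}/\omega_{k_0}+LA)\,\omega_k\qquad(k_0\le k\le N).
\end{equation}

First choose $k_0$ so large that also $L\omega_k\le1/2$ for all $k\ge k_0$. We
have $b\le D\sqrt A$, where $D=\sup_k(\E\norm{\Delta_k}^2)^{1/2}$. Taking the
maximum over $k$ in \eqref{eq:boot} gives
\[
\frac A2\le1+\frac D\delta\sqrt A+\frac{a_{k_0}}{2L\omega_{k_0}} .
\]
This bounds $A$ independently of $N$, so $A_*=1+\sup_{k\ge1}a_k$ is finite. Now
let $k_0$ be any index satisfying \eqref{eq:k0}. Since $A\le A_*$ and $N$ is
arbitrary, \eqref{eq:boot} gives \eqref{eq:unbounded} with
$\lambda=a_{k_0}/\omega_{k_0}+LA_*$.
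\end{proof}

\end{appendices}

\end{document}
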